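# PHASE RETRIEVAL FROM SHORT-TIME FOURIER TRANSFORM MAGNITUDE WHEN THE AMBIGUITY FUNCTION HAS ZEROS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an arbitrary signal in $\mathbb C^N$, up to global phase, from the magnitude of its short-time Fourier transform (STFT). Bendory and Eldar showed that least squares (LS) succeeds if all $N^2$ values of the window's ambiguity function are non-zero. We weaken this hypothesis in three ways. First, for odd prime $N$, an LS step and one eigenvector computation recover every signal stably if $6N-9$ specified values are non-zero. Second, for odd prime $N$, uniqueness needs only $4N-4$ specified values. It also survives any pattern of fewer than $2N^2/9$ zeros with at most $2N/3$ on each line. Third, for every $N$, we find exactly how many arbitrarily placed zeros can be tolerated. If $q$ is the least prime factor of $N$, a semidefinite program (SDP) recovers every signal stably when there are fewer than $N-N/q$ zeros, and some window with $N-N/q$ zeros defeats every method.

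## 1. Introduction

In ptychography and audio processing, a signal is observed through the Fourier magnitudes of its windowed sections. A basic question is which windows allow *every* signal to be recovered from such data. The answer depends only on the zero set of the window's ambiguity function.

The main theorem of Bendory and Eldar [1, Theorem 3.1] gives recovery by LS when this set is empty. The same condition appears in Bojarovska and Flinth [2]. Both papers show that two zero-free rows suffice if the signal has no zero entries. It is also shown in [2] that a vanishing row makes recovery of all signals impossible.

Much less is known between these extremes. Certain zero sets with one or two points are treated in [3, 4]. Low-rank recovery theory [6] covers randomly chosen sets, but gives no criterion for a given window. The closest work is that of Bartusel [5], who asks how many zeros may be allowed. He proves uniqueness when there are no zeros on the cross $\{|\ell|\le m\}\cup\{|k|\le m\}$, where $m>(N-1)/3$ in general and $m>(N-1)/4$ for prime $N$. This requires about $8N^2/9$ and $3N^2/4$ prescribed non-zero values, respectively.

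This paper gives three guarantees, none of which restricts the signal.

- For odd prime $N$, the cross with $m=1$ suffices, and recovery is efficient and stable (Theorem 3.2).
- For odd prime $N$, uniqueness follows from one zero-free row and one zero-free column, both off the axes. It also holds with fewer than $2N^2/9$ zeros in any position, provided they do not crowd onto a line (Theorem 3.5).
- For every $N$, the least number of zeros of a failing window is exactly $N-N/q$. Below this number an SDP succeeds (Theorem 3.9). This settles the worst-case form of the question in [5].

Section 2 sets up the problem. Section 3 contains the algorithms and proofs, Section 4 treats explicit windows, and Section 5 lists what remains open.

## 2. Problem Formulation

Let $N\ge2$ and $\omega=e^{2\pi\mathrm i/N}$, and read all indices modulo $N$. As in [1], the window $g$ moves in unit steps, and the data are

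$$Y[m,k]=\Big|\sum_{n}x[n]\,g[m-n]\,\omega^{-kn}\Big|^2+\eta[m,k],$$

where $\eta$ is real noise. Thus $Y=\mathcal A(xx^*)+\eta$, with

$$\mathcal A(H)[m,k]=\sum_{n,n'}H[n,n']\,g[m-n]\,\overline{g[m-n']}\,\omega^{-k(n-n')}.$$

Recovering $x$ up to global phase means recovering $xx^*$.

The *ambiguity function* of $g$ and its zero set are

$$a[\ell,k]=\sum_m g[m]\,\overline{g[m-\ell]}\,\omega^{-km},\qquad Z=\{(\ell,k)\in\mathbb Z_N^2: a[\ell,k]=0\}.$$

We have $Z=-Z$, and $(0,0)\notin Z$ if $g\ne0$. A *row* has fixed $\ell$ and a *column* has fixed $k$. We write $|\ell|$ for the distance from $\ell$ to $N\mathbb Z$, and $F$ for the unitary discrete Fourier transform (DFT) matrix.

Let $(Tx)[n]=x[n+1]$ and $(Mx)[n]=\omega^nx[n]$. For $\lambda=(\ell,k)$ put $P_\lambda=M^kT^\ell$. Then $P_{(\ell,k)}P_{(\ell',k')}=\omega^{k'\ell}P_{(\ell+\ell',k+k')}$, and every matrix has the orthogonal expansion

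$$H=\frac1N\sum_\lambda c_H[\lambda]P_\lambda,\qquad c_H[\ell,k]=\operatorname{tr}(P_\lambda^*H)=\sum_nH[n,n+\ell]\,\omega^{-kn}.$$

By the *support* of $H$ we mean the support of $c_H$.

Put $b[\ell,k]=\frac1N\sum_{m,k'}Y[m,k']\,\omega^{-km-k'\ell}$. This transform is unitary. Summing first over $k'$ and then over $m$ shows that it maps $\mathcal A(H)$ to the product $a\,c_H$, as observed in [1, 2]. Hence

$$\|Y-\mathcal A(H)\|_2^2=\sum_\lambda\big|b[\lambda]-a[\lambda]\,c_H[\lambda]\big|^2. \tag{2.1}$$

In particular, $\mathcal A(H)=0$ exactly when $H$ is supported on $Z$.

When $N$ is an odd prime, we use reduction modulo $1-\omega$, the device behind the proofs of Chebotarev's theorem in [7, 8]. Extend the $N$-adic valuation to a real-valued valuation $v$ on $\mathbb C$, scaled so that $v(1-\omega)=1$ and $v(N)=N-1$. Numbers with $v\ge0$ are called *integral*. They *reduce* to elements of a residue field $\mathbb K$ of characteristic $N$. The number $\omega$ reduces to $1$, and $(\omega^j-1)/(\omega-1)$ reduces to $j$. Every function $\mathbb Z_N\to\mathbb K$ is a unique polynomial of degree less than $N$. The sum of its values is minus its coefficient of degree $N-1$.

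## 3. Phase Retrieval from STFT Magnitude

### 3.1. Stable Recovery via Least Squares on a Narrow Cross

Let $N$ be an odd prime and let

$$\Omega=\{(\ell,k):|\ell|\le1\ \text{ or }\ |k|\le1\},\qquad |\Omega|=6N-9.$$

The condition $Z\cap\Omega=\emptyset$ says that the DFT of $h[m]\overline{h[m-\ell]}$ has no zeros for $\ell=0,1$ and $h=g,Fg$.

For Hermitian $H$, let $B(H)$ be the matrix with entries

$$B(H)[n,n]=H[n-1,n-1]+H[n+1,n+1],\qquad B(H)[n,n\pm1]=-H[n,n\pm1],$$

and zeros elsewhere. This is a weighted Laplacian of the kind used in angular synchronization (cf. [9]). Expanding the square gives

$$y^*B(xx^*)y=\sum_n\big|x[n]y[n+1]-x[n+1]y[n]\big|^2. \tag{3.1}$$

We add its counterpart in frequency and set

$$Q(H)=B(H)+F^*B(FHF^*)F.$$

The non-zero entries of $P_{(\ell,k)}$ lie on circular diagonal $\ell$, and those of $FP_{(\ell,k)}F^*$ lie on circular diagonal $-k$. Therefore $Q(H)$ depends only on the restriction of $c_H$ to $\Omega$.

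> **Algorithm 1: Recovery using LS**
>
> **Input:** The data $Y$. **Output:** An estimate $\hat x$.
>
> 1. Compute $b$.
> 2. Set $X_0=\frac1N\sum_{\lambda\in\Omega}\frac{b[\lambda]}{a[\lambda]}P_\lambda$.
> 3. Find a unit eigenvector $u$ for the smallest eigenvalue of $Q(X_0)$.
> 4. Return $\hat x=\sqrt{\max(\operatorname{tr}X_0,0)}\;u$.

By (2.1), $X_0$ is the unique LS solution among matrices supported on $\Omega$. It is Hermitian, because $Y$ is real, $\Omega=-\Omega$ and $\mathcal A(H^*)=\overline{\mathcal A(H)}$.

If both $x$ and $Fx$ have zero entries, each term of $Q(xx^*)$ may have a large kernel. The next lemma shows that the two kernels meet only in the span of $x$.

**Lemma 3.1.** *Let $N$ be an odd prime. Suppose that*

$$x[n]y[n+1]=x[n+1]y[n]\quad\text{for all }n, \tag{3.2}$$

*and that $Fx,Fy$ satisfy the same identity. Then $x$ and $y$ are linearly dependent.*

*Proof.* For $z\neq0$, scale $z$ so that the least valuation of its entries is $0$. Let $d(z)$ be the degree of its reduction. We first show that

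$$d(z)+d(Fz)\le N-1. \tag{3.3}$$

Put $\mu_i=\sum_{n=0}^{N-1}z[n]\binom ni$ and $i_0=N-1-d(z)$. The summand of $\mu_{i_0}$ reduces to a polynomial of degree exactly $N-1$, so $v(\mu_{i_0})=0$. By the binomial theorem,

$$\sqrt N\,(Fz)[j]=\sum_{i=0}^{N-1}\mu_i(\omega-1)^i\Big(\frac{\omega^{-j}-1}{\omega-1}\Big)^i.$$

The coefficient $\mu_i(\omega-1)^i$ has valuation at least $i$, with equality for $i=i_0$. Divide by a coefficient of least valuation and reduce. The result is a non-zero polynomial in $j$ of degree at most $i_0$. This proves (3.3).

Now suppose that $E=\operatorname{span}(x,y)$ has dimension two. Gaussian elimination, pivoting on an entry of least valuation, gives an integral basis $z_1,z_2$ with independent reductions $f_1,f_2$. After subtracting an integral multiple of one vector from the other, we may assume that these have degrees $d_1<d_2$.

Every non-zero $z\in E$ is proportional to some $\alpha_1z_1+\alpha_2z_2$ with $\min_i v(\alpha_i)=0$. Hence $d$ takes exactly the values $d_1,d_2$ on $E\setminus\{0\}$. Likewise it takes two values $d_1'<d_2'$ on $FE\setminus\{0\}$. Apply (3.3) to a vector with $d(z)=d_2$ and to one with $d(Fz)=d_2'$. This gives

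$$d_2+d_1'\le N-1,\qquad d_1+d_2'\le N-1. \tag{3.4}$$

Identity (3.2) holds for every basis of $E$. So the polynomial $f_1(n)f_2(n+1)-f_1(n+1)f_2(n)$ has $N$ roots. Its degree is exactly $d_1+d_2-1$, since its leading coefficient is $d_2-d_1$ times the product of those of $f_1$ and $f_2$. Thus $d_1+d_2\ge N+1$. In the same way $d_1'+d_2'\ge N+1$, which contradicts (3.4). ∎

**Theorem 3.2.** *Let $N$ be an odd prime, and suppose that $\alpha=\min_{\lambda\in\Omega}|a[\lambda]|>0$. For every $x\in\mathbb C^N$ and every $\eta$, the output of Algorithm 1 satisfies*

$$\|\hat x\hat x^*-xx^*\|_F\le C_N\,\|\eta\|_2/\alpha,$$

*where $C_N$ depends only on $N$. In particular, recovery is exact without noise.*

*Proof.* By (3.1) and Lemma 3.1, $Q(xx^*)$ is positive semidefinite with kernel $\mathbb Cx$ whenever $x\ne0$. By compactness, the minimum $\gamma$ of $y^*Q(xx^*)y$ over orthonormal pairs $x,y$ is positive. It depends only on $N$.

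Put $\epsilon=\|\eta\|_2/\alpha$ and $\Delta=X_0-\frac1N\sum_{\lambda\in\Omega}c_{xx^*}[\lambda]P_\lambda$. By (2.1), $\|c_\Delta\|_2\le\epsilon$. Hence $|\operatorname{tr}X_0-\|x\|^2|\le\epsilon$ and $\|\Delta\|_F\le\epsilon/\sqrt N$. This settles the case $x=0$.

Otherwise write $Q(X_0)=Q(xx^*)+Q(\Delta)$. Bounding the row sums of $B$ gives $\|Q(\Delta)\|_{\rm op}\le8\epsilon/\sqrt N$. The smallest eigenvalue of $Q(X_0)$ therefore has modulus at most $8\epsilon/\sqrt N$. If $\theta$ is the angle between $u$ and $\mathbb Cx$, it follows that

$$\gamma\|x\|^2\sin\theta\le\|Q(xx^*)u\|\le16\epsilon/\sqrt N.$$

Finally,

$$\|\hat x\hat x^*-xx^*\|_F\le\epsilon+\sqrt2\,\|x\|^2\sin\theta\le\Big(1+\frac{16\sqrt2}{\gamma\sqrt N}\Big)\epsilon.\qquad∎$$

### 3.2. Algebraic Uniqueness in the Absence of Noise

If $x$ and $y$ have the same STFT magnitude, then $xx^*-yy^*$ is supported on $Z$. For uniqueness it is enough to show that every non-zero matrix supported on $Z$ has rank at least three. For prime $N$, this reduces to a question about polynomials on the plane $\mathbb F_N^2$. Throughout, degree means total degree.

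**Proposition 3.3.** *Let $N$ be an odd prime, $1\le r<N$ and $S\subseteq\mathbb F_N^2$. Suppose that each of $\ell^{N-r}$ and $k^{N-r}$ agrees on $S$ with a polynomial in $\mathbb F_N[\ell,k]$ of degree less than $N-r$. Then every non-zero matrix $H$ supported on $S$ has rank greater than $r$.*

*Proof.* Scale $H=\sum_{(\ell,k)\in S}c(\ell,k)M^kT^\ell$, with $0\le\ell,k<N$, so that $\min v(c)=0$. Then

$$H=\sum_{0\le i,j<N}\mu_{ij}(M-I)^i(T-I)^j,\qquad\mu_{ij}=\sum_{S}c(\ell,k)\binom ki\binom\ell j.$$

Let $w_{ij}=v(\mu_{ij})+(i+j)/2$. Let $w$ be the minimum of these weights, and $J$ the set of pairs attaining it. The products $\binom ki\binom\ell j$ form a basis of the functions on $\mathbb F_N^2$. So some $\mu_{ij}$ has valuation $0$, and $w\le N-1$.

We claim that $\max(i,j)<N-r$ for all $(i,j)\in J$. Suppose that $\max(i,j)\ge N-r$. By hypothesis, $\binom ki\binom\ell j$ agrees on $S$, modulo $N$, with a polynomial of degree less than $i+j$. It therefore agrees with an integer combination of the products $\binom k{i'}\binom\ell{j'}$ with $i'+j'<i+j$. Consequently

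$$v(\mu_{ij})\ge\min\Big(N-1,\ \min_{i'+j'<i+j}v(\mu_{i'j'})\Big).$$

In either case $w_{ij}>w$, which proves the claim.

Choose $\sigma$ with $\sigma^2=\omega-1$, and use the basis

$$e_t[n]=\sigma^{-t}\prod_{h=0}^{t-1}(\omega^n-\omega^h),\qquad0\le t<N.$$

Set $e_t=0$ for other $t$. Direct computation gives

$$(M-I)e_t=\sigma e_{t+1}+(\omega^t-1)e_t,\qquad(T-I)e_t=(\omega^t-1)\big(e_t+\omega^{t-1}\sigma^{-1}e_{t-1}\big).$$

In this basis, $(M-I)/\sigma$ and $(T-I)/\sigma$ have integral entries. They reduce to the maps $e_t\mapsto e_{t+1}$ and $e_t\mapsto te_{t-1}$. After division by a scalar of valuation $w$, the matrix of $H$ therefore reduces to

$$e_t\mapsto\sum_{(i,j)\in J}\beta_{ij}\,t(t-1)\cdots(t-j+1)\,e_{t+i-j},\qquad\beta_{ij}\in\mathbb K\setminus\{0\}.$$

Let $\delta=\max_J(i-j)$. Among the pairs in $J$ with $i-j=\delta$, let $(i_0,j_0)$ have the largest $j$. The coefficient of $e_{t+\delta}$ above is a polynomial $\varphi(t)$ of degree $j_0$, which vanishes when $0\le t<-\delta$.

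Consider the columns $t$ with $0\le t<N-\max(\delta,0)$ and $\varphi(t)\ne0$. Their last non-zero entries lie in the distinct positions $t+\delta$, so they are independent. Their number is at least

$$N-\max(\delta,0)-j_0=N-\max(i_0,j_0)>r.$$

Reduction cannot increase rank, so $\operatorname{rank}H>r$. ∎

For diagonal matrices, Proposition 3.3 is Tao's uncertainty principle [7]. To apply it to unstructured sets, we need two published facts about polynomials in $\mathbb F_N[\ell,k]$.

**(F1)** If two coprime polynomials have degrees $t,t'\ge1$, then every $\mathbb F_N$-valued function on their common zeros in $\mathbb F_N^2$ is the restriction of a polynomial of degree at most $t+t'-2$. This is the standard interpolation property of plane complete intersections [10].

**(F2)** An irreducible polynomial of degree $t$, with $1<t<N$, has at most $t(t+N-1)/2$ zeros in $\mathbb F_N^2$. For absolutely irreducible polynomials this is the Stöhr–Voloch bound over a prime field [11, 12]. Otherwise every such zero lies on two distinct conjugate components, and Bézout's theorem gives the smaller bound $t^2/4$.

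For an integer $\tau\ge0$, call a non-empty set $S\subseteq\mathbb F_N^2$ *$\tau$-balanced* if there is $f:S\to\mathbb F_N\setminus\{0\}$ with $\sum_SfG=0$ for all polynomials $G$ of degree at most $\tau$. Let $t(S)$ be the least degree of a non-zero polynomial vanishing on $S$. The next estimate is of a classical type (cf. Ellia and Peskine [13]). We include a proof that works over $\mathbb F_N$.

**Lemma 3.4.** *If $S$ is $\tau$-balanced, then $|S|\ge s(\tau+3-s)$ for all integers $1\le s\le t(S)$.*

*Proof.* Put $t=t(S)$, $i=\lfloor\tau/2\rfloor$ and $i'=\tau-i$. Let $h(j)$ be the dimension of the space of restrictions to $S$ of polynomials of degree at most $j$. The spaces for $i$ and $i'$ are orthogonal under the non-degenerate form $\sum_SfGG'$. Hence $|S|\ge h(i)+h(i')$.

If $t>i'$, the right side equals $\binom{i+2}2+\binom{i'+2}2=\lfloor(\tau+3)^2/4\rfloor$, which suffices.

Suppose that $t\le i'$, and let $G$ of degree $t$ vanish on $S$. We claim that $G$ divides every $G'$ of degree at most $i'$ that vanishes on $S$. If not, $G_0=\gcd(G,G')$ has degree less than $t$, so $G_0(\lambda)\ne0$ for some $\lambda\in S$. The points of $S$ where $G_0\ne0$ are common zeros of the coprime polynomials $G/G_0$ and $G'/G_0$. Use (F1) to interpolate the indicator of $\lambda$ on these points, and multiply by $G_0$. The product has degree at most $2i'-2\le\tau$ and is non-zero at exactly one point of $S$. This contradicts balance.

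It follows that $h(j)=\binom{j+2}2-\binom{j-t+2}2=t(2j+3-t)/2$ for $j=i,i'$. Thus $|S|\ge t(\tau+3-t)$. Since $t\le(\tau+3)/2$, the bound for smaller $s$ follows. ∎

**Theorem 3.5.** *Let $N$ be an odd prime. Every signal is determined up to global phase by its STFT magnitude if either of the following holds:*

1. *Some row $\ell_0\ne0$ and some column $k_0\ne0$ contain no point of $Z$.*
2. *For some integer $1\le s\le N/3+1$, we have $|Z|<s(N-s)$, and every affine line in $\mathbb F_N^2$ contains at most $N-s$ points of $Z$.*

*In particular, it suffices that $|Z|<2N^2/9$ and that every line contains at most $2N/3$ points of $Z$.*

*Proof.* We check the hypothesis of Proposition 3.3 with $r=2$ and $S=Z$.

In case 1, $Z=-Z$ avoids rows $\pm\ell_0$ and columns $\pm k_0$. So $\prod_{j\ne\pm\ell_0}(\ell-j)$ and $\prod_{j\ne\pm k_0}(k-j)$ vanish on $Z$. Both are monic of degree $N-2$, as required.

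In case 2, we show that every function on $Z$ is the restriction of a polynomial of degree at most $N-3$. If not, some non-zero linear functional annihilates all these restrictions. Its support $S\subseteq Z$ is $(N-3)$-balanced. Since $|S|<s(N-s)$, Lemma 3.4 gives $t:=t(S)\le s-1\le N/3$.

Take a polynomial $G_1G_2$ of degree $t$ vanishing on $S$, with $G_1$ irreducible of degree $t_1$. Put $S_1=\{\lambda\in S:G_2(\lambda)\neq0\}$. Then $G_1$ vanishes on $S_1$. Minimality of $t$ shows that $S_1\ne\emptyset$ and $t(S_1)=t_1$. Multiplying the balancing weights by $G_2$ shows that $S_1$ is $(N-3-t+t_1)$-balanced. By Lemma 3.4,

$$|S_1|\ge t_1(N-t).$$

If $t_1=1$, a line contains more than $N-s$ points of $Z$, which is excluded. If $t_1>1$, then (F2) gives $2(N-t)\le t_1+N-1\le t+N-1$. This means $3t\ge N+1$, again a contradiction.

The last assertion is case 2 with $s=\lceil N/3\rceil$. ∎

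Case 1 uses only the $4N-4$ values of $c_{xx^*}$ on rows $\pm\ell_0$ and columns $\pm k_0$. By Hermitian symmetry these amount to $4N-4$ real numbers. This is nearly optimal, since $4N-O(\log N)$ real linear measurements of $xx^*$ are always necessary [14].

Proposition 3.3 also gives a guarantee that depends only on the length of the window.

**Corollary 3.6.** *Let $N$ be an odd prime and $W=(N+1)/2$. Every window that is non-zero exactly on $\{0,\dots,W-1\}$ determines all signals up to global phase. No window supported on a shorter interval does.*

*Proof.* Up to a unimodular factor, $a[\ell,k]$ is a polynomial in $\omega^{-k}$ of degree $W-1-|\ell|$. So row $\ell$ has at most $W-1-|\ell|$ zeros, and none unless $|\ell|\le W-2$.

Order the rows as $0,1,-1,2,-2,\dots$. For $\lambda\in Z$ in row $\ell$, multiply the equations of the earlier rows and of the columns through the other zeros in row $\ell$. The product is non-zero at $\lambda$ and has degree at most $2|\ell|+W-2-|\ell|\le N-3$. These products form a triangular system on $Z$, so they span all functions on $Z$. Proposition 3.3 applies with $r=2$.

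For a shorter window, row $\ell=(N-1)/2$ vanishes. The two signals $\delta_0\pm\delta_\ell$ then give the same data, as in [2]. ∎

For composite $N$, an elementary argument also narrows the cross of [5].

**Remark 3.7.** *For every $N$, uniqueness holds if $Z$ avoids $\{|\ell|\le m\}\cup\{|k|\le m\}$ and $(2m+2)^2>2N$.* Indeed, let $H\ne0$ be supported on $Z$, and let $\ell\in\{m+1,\dots,N-m-1\}$ index its first non-zero circular diagonal. The DFT of this diagonal vanishes at $2m+1$ consecutive points. By Vandermonde's determinant, the diagonal has at least $2m+2$ non-zero entries. By averaging, some cyclic interval $I$ of length $2m+2$ contains at least three of them. The submatrix with rows $I$ and columns $I+\ell$ is triangular, so $\operatorname{rank}H\ge3$.

### 3.3. Stable Recovery via Semidefinite Programming at the Sharp Threshold

We now allow any $N\ge2$ and assume nothing about the positions of the zeros. Positivity will supply the missing coefficients.

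> **Algorithm 2: Recovery using SDP**
>
> **Input:** The data $Y$. **Output:** An estimate $\hat x$.
>
> 1. Compute $b$.
> 2. Find $\hat X\succeq0$ minimizing $\sum_\lambda|b[\lambda]-a[\lambda]c_{\hat X}[\lambda]|^2$.
> 3. Return $\hat x=\sqrt\rho\,u$, where $\rho$ is the largest eigenvalue of $\hat X$ and $u$ is a corresponding unit eigenvector.

For $g\neq0$ a minimizer exists, because the term $\lambda=0$ controls the trace.

As is standard (see [3]), exact recovery amounts to excluding non-zero Hermitian matrices $H$ that are supported on $Z$ and have at most one negative eigenvalue. Such a matrix is traceless, so its nuclear norm is $2\|H\|_{\rm op}$. The argument of Donoho and Stark [15] gives $N\|H\|_{\rm op}\le\sum|c_H|\le2|Z|\,\|H\|_{\rm op}$, and hence $|Z|\ge N/2$. This is the right threshold only for even $N$.

The general case rests on the following lemma. Its double count is modelled on Karger's treatment of small cuts [16].

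**Lemma 3.8.** *Let non-zero vectors $v_1,\dots,v_n$ span a space with a non-degenerate Hermitian form, and suppose that $\langle v_i,v_i\rangle=0$ for all $i$. Suppose that each $v_i$ is non-orthogonal to at most $d$ of the vectors, and proportional to at most $\kappa$ of them, counting itself. Then some $n/(d+\kappa)$ or more of the vectors are linearly independent and pairwise orthogonal.*

*Proof.* Call $i$ and $j$ *neighbors* if $\langle v_i,v_j\rangle\ne0$. Let $A$ be a largest set of indices whose vectors are independent and pairwise orthogonal. Put $r=|A|$, and let $E$ be the span of these vectors.

For each $j\in A$, choose, if possible, an index $j^\circ$ whose only neighbor in $A$ is $j$. The functionals $\langle\cdot,v_{j^\circ}\rangle$ are independent on $E$. By non-degeneracy, the functionals $\langle\cdot,v_i\rangle$ span the dual of $E$. So the chosen indices extend to a set $D$ of $r$ indices whose functionals form a basis of that dual.

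Let $\nu(i)$ be the number of neighbors of $i$ in $A$ plus the number in $D$. Then $\sum_i\nu(i)\le2rd$. We examine the two ways in which $\nu(i)$ could be less than $2$.

*Suppose that $i$ has no neighbor in $A$.* By maximality $v_i\in E$, so $i$ has a neighbor in $D$. If $j$ is its only one, then $v_i$ lies in the one-dimensional subspace of $E$ annihilated by the functionals of $D\setminus\{j\}$. Hence at most $r\kappa$ such indices have $\nu(i)=1$.

*Suppose that $i$ has exactly one neighbor $j$ in $A$, and none in $D$.* Then $j^\circ$ exists, and the vectors indexed by $(A\setminus\{j\})\cup\{j^\circ,i\}$ are pairwise orthogonal. The $r$ vectors indexed by $(A\setminus\{j\})\cup\{j^\circ\}$ are independent, because $v_{j^\circ}$ is not orthogonal to $v_j$ and so lies outside $E$. By maximality, $v_i\in E+\mathbb Cv_{j^\circ}$. The vectors of this space that are annihilated by the functionals of $D$ form a subspace meeting $E$ trivially. That subspace has dimension at most one, and it contains $v_i$. Hence there are at most $r\kappa$ such indices.

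Thus $\nu\ge1$ everywhere, with equality for at most $2r\kappa$ indices. Therefore $2rd\ge2n-2r\kappa$. ∎

**Theorem 3.9.** *Let $N\ge2$, and let $q$ be its least prime factor.*

1. *If $|Z|<N-N/q$, there is a constant $C_g$ such that, for every $x$ and $\eta$, the output of Algorithm 2 satisfies*
$$\|\hat x\hat x^*-xx^*\|_F\le C_g\|\eta\|_2.$$
*In particular, recovery is exact without noise.*
2. *There is a window with $|Z|=N-N/q$ for which two orthogonal unit signals have the same STFT magnitude.*

*Proof.* Let $H\ne0$ be Hermitian and traceless with at most one negative eigenvalue, and let $S$ be its support. We first prove that

$$|S|\ge N-N/q. \tag{3.5}$$

Give $\mathbb C^{N\times N}$ the Hermitian form $\langle U,U'\rangle=\operatorname{tr}(U'^*HU)$, and pass to the quotient by its radical $\{U:HU=0\}$. The form is a direct sum of $N$ copies of the form defined by $H$. So the quotient has a positive definite subspace of codimension at most $N$. Any subspace on which the form vanishes therefore has dimension at most $N$.

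Let $v_\lambda$ be the class of $P_\lambda$. These $N^2$ vectors are non-zero and span the quotient. Moreover, $\langle v_\lambda,v_\mu\rangle$ is a unimodular multiple of $c_H[\mu-\lambda]$. Hence $\langle v_\lambda,v_\lambda\rangle=0$, and each vector has exactly $|S|$ neighbors. Two vectors $v_\lambda,v_\mu$ are proportional exactly when $\lambda-\mu$ belongs to the subgroup

$$K=\{\lambda:HP_\lambda\in\mathbb CH\}.$$

Lemma 3.8 gives $N^2/(|S|+|K|)\le N$, that is,

$$|S|\ge N-|K|. \tag{3.6}$$

For $\lambda=(\ell,k)$ and $\mu=(\ell',k')$ in $K$, we have $HP_\lambda P_\mu=HP_\mu P_\lambda\neq0$. Hence $\omega^{k'\ell-k\ell'}=1$. So $K$ is a subgroup of its own annihilator under this non-degenerate pairing, and the annihilator has order $N^2/|K|$. It follows that $|K|^2$ divides $N^2$, so $|K|$ divides $N$.

If $|K|<N$, then $|K|\le N/q$, and (3.6) gives (3.5). If $|K|=N$, then $|S|\ge N$, because the definition of $K$ implies $S+K=S$. This proves (3.5).

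Now assume $|Z|<N-N/q$. Then $g\ne0$, so every matrix supported on $Z$ is traceless. By (3.5), $\mathcal A$ vanishes only at $0$ on the closed cone of Hermitian matrices with at most one negative eigenvalue. By compactness, $\|\mathcal A(H)\|_2\ge\gamma_g\|H\|_F$ on this cone for some $\gamma_g>0$.

The matrix $\hat X-xx^*$ belongs to the cone. By (2.1) and optimality, $\|\mathcal A(\hat X-xx^*)\|_2\le2\|\eta\|_2$. Since $\hat x\hat x^*$ is a best approximation of $\hat X$ of rank at most one,

$$\|\hat x\hat x^*-xx^*\|_F\le2\|\hat X-xx^*\|_F\le4\|\eta\|_2/\gamma_g.$$

This proves part 1.

For part 2, let $g[m]=r[m]e^{\mathrm i\theta_m}$, where $r[m]=\sqrt2$ if $N/q$ divides $m$, and $r[m]=1$ otherwise. Then $a[0,k]=N\mathbf 1_{k=0}+q\mathbf 1_{q\mid k}$, so row $0$ has exactly $N-N/q$ zeros. For $\ell\ne0$, the value $a[\ell,k]$ is a non-zero trigonometric polynomial in $\theta$, because the characters $e^{\mathrm i(\theta_m-\theta_{m-\ell})}$ are distinct for distinct $m$. For almost every $\theta$ there are thus no further zeros. Finally, $|g|$ has period $N/q$, so $\delta_0$ and $\delta_{N/q}$ have the same STFT magnitude. ∎

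### 3.4. Extension to Higher Dimensions

Theorem 3.9 holds for signals on $\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$, with $N=N_1\cdots N_d$. Replace $\omega^{kn}$ by $\prod_je^{2\pi\mathrm ik_jn_j/N_j}$. Identity (2.1) and the proof of part 1 are unchanged. In part 2, replace the multiples of $N/q$ by any subgroup of order $q$.

## 4. Examples

Here $N\ge5$ is prime, and the zero sets are computed exactly.

**The sine window.** Let $g[n]=\sin(\pi(n+\frac12)/N)$ for $0\le n<N$. The DFT of $g^2$ is non-zero only at $k=0,\pm1$, so row $0$ has $N-3$ zeros.

There are no others. With $h=(N-1)/2$ we have $g[n]=\cos(\pi(n-h)/N)$. Since $e^{\mathrm i\pi/N}=-\omega^{(N+1)/2}$, the entry $g[n]$ reduces to $(-1)^{n-h}$. For $0<\ell<N$, the value $a[\ell,k]$ therefore reduces to $(-1)^\ell(N-2\ell)\ne0$. This window violates the hypothesis of [1], but Algorithm 2 recovers every signal.

**Windows with quadratically many zeros.** The explicit single-window examples in [5] have $4$ and $16$ zeros. To obtain more, fix $1\le u\le(N-3)/2$, $\varepsilon>0$ and $|\zeta|=1$. For $0\le n<N$ put

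$$g[n]=\zeta^nh[n],\qquad h[n]=(1+\varepsilon\omega^n)\prod_{i=1}^u(1-\omega^{n+i}).$$

We claim that, for small $\varepsilon$ and all but finitely many $\zeta$,

$$Z=\{(\ell,k):|\ell|\le u,\ |k|\ge u+2\}. \tag{4.1}$$

By symmetry, take $0\le\ell\le(N-1)/2$. With $p_m=h[m]\overline{h[m-\ell]}$,

$$\zeta^{-\ell}a[\ell,k]=\sum_{m=0}^{N-1}p_m\omega^{-km}+(\zeta^{-N}-1)\sum_{m=0}^{\ell-1}p_m\omega^{-km}.$$

If $\ell\le u$, the second sum vanishes. Also, $p_m$ is a Laurent polynomial in $\omega^m$ with exponents $|k|\le u+1$. Its two extreme coefficients have modulus $\varepsilon$. At $\varepsilon=0$ the others reduce to $\pm\binom{2u}{u+k}\neq0$, so they remain non-zero for small $\varepsilon$.

If $\ell>u$, take the second sum at $\varepsilon=0$ and divide it by $(1-\omega)^{2u}$. It reduces to

$$u!^2\sum_{m=0}^{\ell-1}\binom{m+u}u\binom{\ell-1-m}u=u!^2\binom{\ell+u}{2u+1}\ne0.$$

That sum is thus non-zero for small $\varepsilon$, and $a[\ell,k]$ vanishes for only finitely many $\zeta$. This proves (4.1).

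These windows have $(2u+1)(N-2u-3)$ zeros. They satisfy case 1 of Theorem 3.5. They also satisfy case 2, with $s=2u+3$, whenever $s\le N/3+1$.

The zero set can be moved. Replacing $g$ by $Fg$ maps it by $(\ell,k)\mapsto(k,-\ell)$. Multiplying $g[n]$ by $\omega^{cn^2}$ maps it by $(\ell,k)\mapsto(\ell,k+2c\ell)$. These maps generate $SL_2(\mathbb F_N)$, and the image of (4.1) under $(\ell,k)\mapsto(\ell-k,k)$ avoids $\Omega$. Taking $u\approx N/4$ gives windows with $N^2/4-O(N)$ zeros for which Algorithm 1 recovers every signal.

## 5. Conclusion

Recovery of all signals needs much less than a zero-free ambiguity function. For every $N$, any $N-N/q-1$ zeros can be tolerated by a convex program, and this number is optimal. For odd prime $N$, a linear number of prescribed non-zero values suffices for an LS algorithm. Moreover, a window with fewer than $2N^2/9$ zeros can then fail only if more than two thirds of some line consists of zeros.

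Several questions remain. The constants $C_N$ and $C_g$ come from compactness, and we have not bounded their growth. Theorem 3.5 gives uniqueness but no efficient algorithm. Finally, all results assume that the window moves in unit steps.
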